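# Transformation Operators and Feedback Equivalence for the Heat Equation with Variable Coefficients on a Half-Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control system $w_t=\frac1\rho\operatorname{div}(k\nabla w)+\gamma w$, $w_x|_{x=0}=u$, is considered on the half-space $x>0$ of $\mathbb R^n$, with square integrable states and controls. The coefficients are real, scalar and suitably regular. The ratio $k/\rho$ is smooth and equals $1$ outside a compact subset of the open half-space. The Liouville potential is $O(x^{-\alpha})$, $\alpha>5/2$, uniformly along the boundary. For $n\ge3$, we prove that an isomorphism of $L^2$ carrying the solutions of the constant-coefficient system onto the solutions of this system exists if and only if $k=\rho$. Sufficiency holds in every dimension and needs neither smallness of the potential nor its decay along the boundary. It follows from a construction of bounded invertible transformation operators at infinity for $-d^2/dx^2+B+Q(x)$. Here $B\ge0$ is any self-adjoint operator, and $Q$ is a bounded self-adjoint potential with finite moment of order $3/2$ which need not commute with $B$. Three examples are given.

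*Key words:* heat equation, transformation operator, feedback equivalence, controllability, half-space

## 1. Introduction

Boundary control of the heat equation has a long history (see, e.g., [7–10, 15, 16]). On unbounded domains, far less is known for variable coefficients than for constant ones. On a half-axis, Fardigola and Khalina [8, 9] reduced the first case to the second, adapting a method developed for the wave equation [6]. They showed that a transformation operator of Marchenko's type maps the solutions of the simplest control system onto the solutions of a system with variable coefficients. Such a reduction transfers all reachable sets and all feedback laws at once. We ask whether it exists in several space variables.

Let $\Omega=\{(x,x'):x>0,\ x'\in\mathbb R^{n-1}\}$ and $T>0$. We study the system
$$w_t=\frac1\rho\operatorname{div}(k\nabla w)+\gamma w\ \text{ in }\Omega\times(0,T),\qquad w_x|_{x=0}=u,\qquad w(\cdot,0)=w^0, \tag{1.1}$$
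where $w^0\in L^2(\Omega)$ and $u\in L^2(\partial\Omega\times(0,T))$ is a control. The coefficients are real, $\rho>0$, $\inf k>0$, and $\gamma\in L^\infty(\Omega)$. The function $k\in C^2(\overline\Omega)$ is bounded together with its first and second derivatives, and $k_x|_{x=0}=0$. We assume
$$c^2:=k/\rho\in 1+C_0^\infty(\Omega) \tag{1.2}$$
and
$$q:=c^2\frac{\Delta\sqrt k}{\sqrt k}-\gamma\quad\text{satisfies}\quad |q(x,x')|\le C(1+x)^{-\alpha}\ \text{ for some }\alpha>5/2. \tag{1.3}$$

Our main results are Theorems 2.2 and 2.3 in Section 2. If $k=\rho$, system (1.1) is reduced to the system with $\rho=k=1$, $\gamma=0$ by an isomorphism of $L^2(\Omega)$ and a boundary feedback. The potential $q$ may be large and discontinuous, and it may depend on $x'$ in any way. The operator form of this result (Theorem 2.2) also covers half-cylinders with arbitrary cross-sections. If $n\ge3$ and $k\not\equiv\rho$, no such isomorphism exists (Theorem 2.3). This is unlike the half-axis, where a change of variable removes $k/\rho$.

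Transformation operators with a condition at infinity are classical for scalar equations [14, Chap. 3]. Veliev and Gasymov [22] treated $-d^2/dx^2+B+Q(x)$ with Hermitian matrices $B$ and $Q(x)$. In $\mathbb R^n$, Faddeev [5] constructed operators that are triangular in a chosen direction. His construction requires a potential that decays in all directions and has no *exceptional points*, at which his integral equation degenerates. Such points do occur for large potentials (see [17]). In control theory, related transformations appear in backstepping [21] and in $F$-equivalence. The multidimensional construction in [1] uses a one-dimensional kernel, and that in [3] moves finitely many eigenvalues of an operator with discrete spectrum. For (1.1), the variables do not separate, and even the unstable spectrum can be continuous.

The difficulty is that the one-dimensional Volterra kernel grows exponentially with the tangential frequency. As in [5], we keep this kernel for low frequencies and use a decaying kernel for high ones. The new step is to use two such Green functions, with different cut-off frequencies and disjoint sets of possible exceptional points. They are combined by a $\bar\partial$-correction in the spirit of [11]. This is possible because no boundary condition has to be preserved at $x=0$: the discrepancy becomes the feedback. We also use exponential weights as in [20], Kato's smoothness estimates [12], and, for necessity, Gaussian beams [19].

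Our decay condition is stronger than the first-moment condition of [9], and we work with $L^2$ states and controls rather than $H^1$ states and bounded controls. For $n=2$, necessity is proved only under a condition on the rays. On the half-space, approximate controllability and the lack of null controllability are already accessible by unique continuation and backward uniqueness [4]. The new assertion is the equivalence of the systems.

Section 3 contains the construction, Section 4 the proof of necessity, and Section 5 the examples.

## 2. Spaces, operators and main results

Let $X$ be a separable complex Hilbert space, and let $B\ge0$ be self-adjoint in $X$. Put
$$\mathcal H^s=H^s(\mathbb R_+;X)\cap L^2(\mathbb R_+;D(B^{s/2})),\qquad \mathcal H=\mathcal H^0 .$$
Let $H_D$ and $H_N$ be the Dirichlet and Neumann realizations of $-d^2/dx^2+B$ in $\mathcal H$. For $z\notin[0,\infty)$, put
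$$\kappa=\kappa(z)=\sqrt{B-z},\qquad (e_zh)(x)=e^{-x\kappa(z)}h,\quad h\in X,$$
with the principal branch of the root. We use two standard facts (see [13]). First, $\mathcal H^{5/4}=D(H_N^{5/8})$. Second,
$$f\mapsto\big(f-e_{-1}f(0),\,f(0)\big)\ \text{ is an isomorphism of }\mathcal H^{5/4}\text{ onto }D(H_D^{5/8})\times D(B^{3/8}). \tag{2.1}$$

Let $Q(x)$, $x>0$, be a strongly measurable family of bounded self-adjoint operators in $X$ such that
$$r:=\|Q(\cdot)\|\in L^\infty(\mathbb R_+),\qquad \int_0^\infty(1+x)^{3/2}r(x)\,dx<\infty. \tag{2.2}$$
We compare the systems
$$W_t=W_{xx}-BW-QW,\qquad W_x(0,t)=v(t),\qquad W(\cdot,0)=W^0, \tag{2.3}$$
$$Z_t=Z_{xx}-BZ,\qquad Z_x(0,t)=u(t),\qquad Z(\cdot,0)=Z^0. \tag{2.4}$$
Initial states belong to $\mathcal H$ and controls to $L^2(0,T;X)$. Solutions are the usual variational solutions in $C([0,T];\mathcal H)\cap L^2(0,T;\mathcal H^1)$, and likewise for (1.1). The sets of their values at time $T$ are denoted by $\mathcal R_T^Q(W^0)$ and $\mathcal R_T^0(Z^0)$.

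For (1.1) we take $X=L^2(\mathbb R^{n-1})$ and $B=-\Delta_{x'}$. The function $W=\sqrt k\,w$ satisfies
$$W_t=c^2\Delta W-qW,\qquad W_x|_{x=0}=\sqrt k\,u. \tag{2.5}$$
If $k=\rho$, this is a system of the form (2.3), and (1.3) implies (2.2).

**Definition 2.1.** A bounded invertible operator $\mathbb T$ in $\mathcal H$ is a *transformation operator* for system (2.3), or for system (1.1), if $Z\mapsto\mathbb TZ$ maps the set of all solutions of (2.4) onto the set of all solutions of that system.

### 2.1. Main results

**Theorem 2.2.** *Let $B\ge0$ and $Q(x)$ be self-adjoint, and let (2.2) hold. There are a transformation operator $\mathbb T$ for (2.3) and a bounded operator $K:\mathcal H^{5/4}\to X$, both independent of $T$, with the following properties.*

(i) *For each $b>0$, the restrictions of $\mathbb Tf$ and $\mathbb T^{-1}f$ to $(b,\infty)$ depend only on the restriction of $f$ to $(b,\infty)$.*

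(ii) *If $Z$ solves (2.4), then $Z\in L^1(0,T;\mathcal H^{5/4})$, and $W=\mathbb TZ$ solves (2.3) with*
$$v=u+KZ .$$

(iii) *If $Z^0=0$, then $v(t)=u(t)+\int_0^tP(t-s)u(s)\,ds$, where $\|P(t)\|\le C_Tt^{-3/4}$. In this case $v$ is bounded if and only if $u$ is bounded.*

*If $B$ and $Q$ commute with a conjugation of $X$, then $\mathbb T$ and $K$ can be chosen to commute with it.*

**Theorem 2.3.** *Let $\rho,k,\gamma$ satisfy the assumptions of Section 1.*

(i) *If $k=\rho$, system (1.1) has a transformation operator for every $n\ge1$.*

(ii) *If $n\ge3$ and system (1.1) has a transformation operator, then $k=\rho$.*

Theorem 2.3(i) follows from Theorem 2.2 and (2.5). Theorem 2.3(ii) follows from Lemmas 4.1 and 4.2.

**Corollary 2.4.** *Under the assumptions of Theorem 2.2:*

(i) *$\mathcal R_T^Q(W^0)=\mathbb T\,\mathcal R_T^0(\mathbb T^{-1}W^0)$. This set is dense in $\mathcal H$, and it contains $0$ only if $W^0=0$.*

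(ii) *With the feedback $v=K\mathbb T^{-1}W$, system (2.3) has the unique solution $W(t)=\mathbb Te^{-tH_N}\mathbb T^{-1}W^0$. In particular, $W(t)\to0$ as $t\to\infty$, and $\|W(t)\|\le Ce^{-t\inf\sigma(B)}\|W^0\|$.*

*Proof.* By Theorem 2.2, only the second sentence of (i) needs a proof, and only for $Q=0$. Let a tilde denote the cosine transform in $x$.

If $f\perp\mathcal R_T^0(0)$, then $e^{-tB}\int_0^\infty e^{-t\xi^2}\tilde f(\xi)\,d\xi=0$ on $(0,T)$. Hence $f=0$.

Suppose $Z(T)=0$, and let $h\in X$ have bounded spectral support with respect to $B$. Put $F(\lambda)=\int_0^Te^{\lambda t}\langle u(t),e^{tB}h\rangle\,dt$. Then $F(\xi^2)$ is a nonzero constant multiple of $\langle\tilde Z^0(\xi),h\rangle\in L^2$. Thus the entire function $(F(\lambda)-F(0))/\lambda$ of exponential type lies in $L^2(\mathbb R)$ and is bounded on both axes. By the Phragmén–Lindelöf principle it vanishes. Hence $F=0$ and $Z^0=0$. ∎

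## 3. The transformation operator $\mathbb T$ and its application to the control system

### 3.1. Schur multipliers and Green functions

Let $E$ be the spectral measure of $B$. Consider the Banach algebra of functions
$$\varphi(\mu,\nu)=\int\varphi_1(\mu,\omega)\varphi_2(\nu,\omega)\,d\omega,\qquad \|\varphi\|=\inf\int\sup_\mu|\varphi_1|\,\sup_\nu|\varphi_2|\,d\omega,$$
where the infimum is over all such representations. For a bounded operator $F$ in $X$, put
$$\varphi\circ F=\int\varphi_1(B,\omega)F\varphi_2(B,\omega)\,d\omega .$$
This operator does not depend on the representation. Moreover, $\|\varphi\circ F\|\le\|\varphi\|\|F\|$ and $(\varphi\psi)\circ F=\varphi\circ(\psi\circ F)$ (see [2, 18]).

For diagonal $B$, this is the entrywise product. We therefore call $\mu$ the *row* and $\nu$ the *column*. Functions of $\mu$ act on the left, and functions of $\nu$ on the right. "On the columns $\Sigma$" means after multiplication by $E(\Sigma)$ on the right.

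Fix $\chi\in C^\infty(\mathbb R)$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

**Lemma 3.1.** *Let $\ell>0$, $m,\lambda\in\mathbb R$, and $|d(\mu)|\le(1+\ell^2|\mu-\lambda|)^{-1/4}$. Then the norms of $d(\mu)\chi(\ell^2(\mu-\nu-m))$ and $d(\nu)\chi(\ell^2(\mu-\nu-m))$ are bounded by an absolute constant.*

*Proof.* After affine changes of $\mu$ and $\nu$, we may take $\ell=1$ and $m=\lambda=0$. Let $2^{j-1}\le1+|\mu|<2^j$, $j\ge1$. If $|\nu|>2^{j+1}$, then $\chi(\mu-\nu)=\mathbf 1_{\nu<0}$. Otherwise, $\chi$ can be replaced by $\chi-\chi(\cdot-2^{j+2})$, whose Fourier transform has $L^1$-norm $O(j)$. The first norm is thus at most $C\sum j2^{-j/4}$. The second is treated symmetrically. ∎

Let $z$ run through the disjoint union $\Lambda$ of the closed upper and lower half-planes. Values at $z=\lambda\pm i0$ carry the subscripts $\pm$, and $[F]=F_+-F_-$. Put
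$$\kappa_\mu=\sqrt{\mu-z},\qquad p_\mu=\operatorname{Re}\kappa_\mu,\qquad \eta_\nu=(\lambda-\nu)_+^{1/2},\qquad \eta=(\lambda-B)_+^{1/2},$$
where $(\cdot)_+$ is the positive part. For fixed $z$, all $\kappa_\mu$ lie in one closed quadrant. Hence
$$|\kappa_\mu-\kappa_\nu|\le|\mu-\nu|^{1/2}\le|\kappa_\mu+\kappa_\nu|,\qquad |\kappa_\mu|\le|\kappa_\mu+\kappa_\nu|,\qquad 2p_\mu^2=|\mu-z|+\mu-\operatorname{Re}z. \tag{3.1}$$
In particular, $p_\mu$ is nondecreasing and $p_\mu^2\ge\mu-\operatorname{Re}z$.

Let $a\ge1$ and $M\ge1$. For $x,y\ge0$, write $\ell=1+y$. Put $m=M$ if $y\le a$, and $m=0$ if $y>a$. Define
$$G^V=-\mathbf 1_{x<y}\frac{\sinh\kappa_\mu(y-x)}{\kappa_\mu},\qquad G^D=\frac{e^{-\kappa_\mu|x-y|}-e^{-\kappa_\mu(x+y)}}{2\kappa_\mu},\qquad G^R=\frac{e^{-\kappa_\mu(x+y)}}{\kappa_\mu+\kappa_{\mu-M}},$$
$$G(x,y)=(1-\chi_m)G^V+\chi_mG^D+\chi_MG^R,\qquad \chi_j=\chi\big(\ell^2(\mu-\nu-j)\big).$$
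Here $G^V$ and $G^D$ are the Volterra and Dirichlet Green functions of $-d^2/dx^2+\mu-z$. The sum $G^D+G^R$ is the Green function for the condition $\psi'(0)=\kappa_{\mu-M}\psi(0)$. The definitions give:

- **(G1)** $G(x,y)=G^D(x,y)+e^{-\kappa_\mu x}G(0,y)$.
- **(G2)** For $x\ge y$, $G(x,y)=e^{-\kappa_\mu(x-y)}G(y,y)$, and this vanishes if $\mu-\nu\le\ell^{-2}$.
- **(G3)** $[G]=0$ if $\eta_\nu\le1/\ell$.

For (G3), note that $G^V$ is entire in $z$. On these columns, $\chi_m\neq0$ implies $\mu>\lambda$, and $\chi_M\ne0$ implies $\mu-M>\lambda$.

Finally, put
$$g=g_M=G\,e^{(x-y)\kappa_\nu},\qquad \theta(x)=e^{(p_{\nu+M}-p_\nu)\min(x,a)},\qquad \tilde g=g\,\theta(x)/\theta(y).$$
By (3.1), $1\le\theta\le e^{a\sqrt M}$. Thus the next estimates also hold for $g$, with constants depending on $a$ and $M$.

**Lemma 3.2.** *There is an absolute constant $C_0\ge1$ such that*
$$\|\tilde g\|\le C_0\ell,\qquad \big\||\kappa_\mu|^{1/2}\tilde g\big\|\le C_0\sqrt\ell,\qquad \big\|\kappa_\mu(1+|\kappa_\nu|)^{-1/2}\tilde g\big\|\le C_0\sqrt\ell, \tag{3.2}$$
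$$\|\tilde g\,\mathbf 1_{p_{\nu+M}\ge N}\|\le C_0\sqrt{\ell/N}\qquad(y\le a,\ N\ge1). \tag{3.3}$$
*For fixed $x,y$, the multiplier $g$ is norm continuous on $\Lambda$ and holomorphic inside.*

*Proof.* Put $\sigma=p_{\nu+m}$ and $s=|x-y|$. The function $xp_\nu+\log\theta(x)$ is concave and has a supporting line of slope $\sigma$ at $y$. Hence $e^{(x-y)\kappa_\nu}\theta(x)/\theta(y)$ equals $e^{(x-y)\sigma}$ times a function of $\nu$ bounded by $1$.

We have $G^V=d(\mu)e^{sp_\mu}$, while $G^D$ and $G^R$ have the form $d(\mu)e^{-sp_\mu}$. In all three cases,
$$|d(\mu)|\le\min(\ell,|\kappa_\mu|^{-1}).$$
For $G^R$ this follows from (3.1).

For real functions $f_1,f_2$, the multiplier $e^{-s|f_1(\mu)-f_2(\nu)|}$ has norm at most $1$, because $e^{-s|t|}$ is the Fourier transform of a probability measure. We apply this to the exponential factors.

- In the Volterra term, $s\le\ell$, and $p_\mu\le\sigma+2/\ell$ wherever $\chi_m\ne1$. There $e^{s(p_\mu-\sigma)}=e^{2s/\ell}e^{-s|p_\mu-\sigma-2/\ell|}$.
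- In the other two terms, the factor is $e^{-sp_\mu}e^{-s\sigma}$ if $x\le y$. If $x>y$, it equals $e^{-s|p_\mu-\sigma|}$ wherever the cut-off is nonzero.

Each term of $\tilde g$ is therefore the product of $d(\mu)$, a cut-off, and a multiplier of norm at most $e^2$. Now (3.2) follows from Lemma 3.1 with $\lambda=\operatorname{Re}z$, since
$$\frac{|d|}{\ell}+\frac{|\kappa_\mu|^{1/2}|d|}{\sqrt\ell}\le\frac{C}{(1+\ell^2|\mu-\lambda|)^{1/4}},\qquad |\kappa_\mu d|\le1,\qquad \frac1{(1+|\kappa_\nu|)^{1/2}}\le\frac{\sqrt\ell}{(1+\ell^2|\nu-\lambda|)^{1/4}} .$$

On the rows $|\kappa_\mu|\ge N/2$, estimate (3.3) follows from (3.2). On the other rows, $p_\mu<p_{\nu+M}$, so $G=G^V$. There we use $|e^{-sN}G^V|\le se^{-sN/2}\le1/N$ and $e^{-s(\sigma-N)}\le1$.

Since $\kappa_\mu$ is continuous in $z$ uniformly in $\mu$, all the factors above are continuous in $z$. For $d$ this holds in the weighted norm of Lemma 3.1, because $d=O(|\mu|^{-1/2})$. Holomorphy follows from Morera's theorem. ∎

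We also have
$$[g]=g'\eta_\nu^{1/2},\qquad \|(1+|\kappa_\mu|^{1/2})g'\|\le C\ell(\ell+x)^{1/2}. \tag{3.4}$$
Indeed, if $\eta_\nu\le1/\ell$, then $[g]=g_-(e^{-2i(x-y)\eta_\nu}-1)$ by (G3). Otherwise, $\eta_\nu^{-1/2}\le\sqrt\ell$.

### 3.2. Jost solutions without exceptional points

Let $\mathcal Y$ consist of the operator functions $Y(x,z)$ that are strongly measurable in $x\ge0$, norm continuous in $z\in\Lambda$, holomorphic inside $\Lambda$, and satisfy
$$\|Y(x,z)\|\le C,\qquad \|[Y](x,\lambda)h\|\le C(1+x)^{1/2}\|\eta^{1/2}h\|,\quad h\in X. \tag{3.5}$$
With the least such $C$ as the norm, $\mathcal Y$ is a Banach space. The second condition means that $[Y]=Y'\eta^{1/2}$ with $\|Y'\|\le C(1+x)^{1/2}$. Put
$$(\mathcal K_MY)(x,z)=\int_0^\infty g_M(x,y)\circ\big(Q(y)Y(y,z)\big)\,dy .$$
By (2.2), (3.2) and (3.4), $\mathcal K_M$ preserves estimates (3.5) and is bounded in $\mathcal Y$. For fixed $z$, it acts on bounded operator functions of $x$ and commutes with restriction to columns.

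Fix $a\ge1$, then $N\ge1$, then $L$, so that
$$C_0\int_a^\infty\ell^{3/2}r\,dy\le\frac14,\qquad \frac{C_0}{\sqrt N}\int_0^\infty\ell r\,dy\le\frac14,\qquad N\ge16\int_0^\infty r\,dy,\qquad L=N^2+1 .$$
Lemma 3.2 gives, for every $M\ge1$,
$$\|\mathcal K_M(z)\|\le\tfrac12\quad\text{on the columns }p_{\nu+M}\ge N, \tag{3.6}$$
in each of the norms $\sup_x(1+x)^{-j}\|Y(x)\theta(x)\|$, $j=0,\frac12$.

**Lemma 3.3.** *There is $R\ge1$ such that, for nonreal $z$, the operator $I+\mathcal K_L(z)$ is invertible in the supremum norm on the columns $|\nu-z|\ge R$. The inverse is bounded uniformly in $z$.*

*Proof.* By (3.6), it suffices to treat the set $\Sigma$ of columns where $|\nu-z|\ge R$ and $p_{\nu+L}<N$. There $p_\nu<N$, so $\operatorname{Re}z-\nu>R-2N^2$ by (3.1).

Let $R\ge2(2N^2+L+2)$ and $\Pi=E\{|\mu-z|\le R/2\}$. On the rows of $\Pi$ and the columns $\Sigma$, we have $\mu-\nu\ge L+2$, so $G=G^D+G^R$. By (3.2), $\|(I-\Pi)\mathcal K_L\|\le CR^{-1/4}$. We shall prove that, on $\Sigma$,
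$$Y+t\Pi\mathcal K_LY=W,\quad \sup\|W\|\le1,\quad 0\le t\le1\quad\Longrightarrow\quad\sup\|Y\|\le C, \tag{3.7}$$
with $C$ independent of $R,z,t$. The lemma then follows by the method of continuity, on taking $R$ large.

For a unit vector $h\in E(\Sigma)X$, put
$$\psi=(W-Y)e^{-x\kappa}h,\qquad f=t\Pi QWe^{-x\kappa}h,\qquad F=f-t\Pi Q\psi .$$
Then $\psi=\int(G^D+G^R)F\,dy$ and $\|f\|\le r$. Thus $\psi=\Pi\psi\in H^2(\mathbb R_+;X)$ and
$$-\psi''+(B-z)\psi=F,\qquad \psi'(0)=\beta\psi(0),\qquad\beta=\sqrt{B-L-z}.$$
Put $S=\sup\|\psi\|$ and $S_1=\sup e^{-N\min(x,a)}\|\psi(x)\|$. Since $Q$ is self-adjoint,
$$\operatorname{Im}\langle f,\psi\rangle_{\mathcal H}=\langle(\operatorname{Im}\beta)\psi(0),\psi(0)\rangle-\operatorname{Im}z\,\|\psi\|_{\mathcal H}^2 .$$
The two terms on the right have the same sign. Let $\Pi_0=E\{p_\mu\le N\}$. On its rows, $\mu-L-\operatorname{Re}z\le-1$, so $|\operatorname{Im}\beta|\ge1$. Hence $\|\Pi_0\psi(0)\|^2\le CS$.

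We have
$$\Pi_0\psi(x)=\Big(\cosh\kappa x+\beta\frac{\sinh\kappa x}{\kappa}\Big)\Pi_0\psi(0)-\int_0^x\frac{\sinh\kappa(x-y)}{\kappa}\Pi_0F(y)\,dy .$$
Here $|\beta|\le|\kappa|+\sqrt L$, and $|\kappa_\mu^{-1}\sinh\kappa_\mu s|\le2e^{Ns}/N$ for $p_\mu\le N$. On the remaining rows, $|G^D+G^R|\le2e^{-N|x-y|}/N$. Therefore, for $x\le a$,
$$e^{-Nx}\|\psi(x)\|\le C\sqrt S+\frac4N\int_0^\infty e^{-N\min(y,a)}\|F\|\,dy\le C(1+\sqrt S)+\frac{S_1}4 .$$
For $x>a$,
$$\psi(x)=e^{-\kappa(x-a)}\psi(a)+\int_a^\infty G^D(x-a,y-a)F(y)\,dy .$$
Since $|G^D|\le y$, this gives $e^{-Na}\|\psi(x)\|\le e^{-Na}\|\psi(a)\|+(1+S_1)/4$. Consequently $S_1\le C(1+\sqrt S)$. As $S\le e^{aN}S_1$, we get $S\le C$.

Since $p_\nu<N$ on $\Sigma$, it follows that $\|Y(x)\|\le C$ for $x\le a$. For $x,y>a$ we have $g=\tilde g$, so the equation in (3.7) gives $\|Y(x)\|\le C+\frac14\sup\|Y\|$ for $x>a$. This proves (3.7). ∎

Now fix $M=R+2+N^2$. The operator $I+\mathcal K_L$ can degenerate only on the columns $|\nu-z|<R$, and there $I+\mathcal K_M$ is invertible by (3.6).

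**Lemma 3.4.** *There exist $Y_1,Y_2\in\mathcal Y$ such that $(I+\mathcal K_L)Y_1+(I+\mathcal K_M)Y_2=I$.*

*Proof.* Let $W\in\mathcal Y$, $\|W\|\le1$. For an integer $j\ge1$, put
$$W_j=(-\mathcal K_M)^jW,\qquad Y_2=\sum_{i<j}W_i,\qquad\varepsilon=j2^{-j}.$$
Then $(I+\mathcal K_M)Y_2=W-W_j$. Below, $C$ does not depend on $j$.

On the columns $|\nu-z|\le R+2$, estimate (3.6) gives $\|W_j\|\le C2^{-j}$. Further,
$$[W_{i+1}]=-\mathcal K_{M,+}[W_i]-[\mathcal K_M]W_{i,-}.$$
Together with (3.4) and (3.6), this shows that $W_j$ satisfies (3.5) on these columns with the constant $C\varepsilon$.

Take $\zeta\in C^\infty(\mathbb C)$ with $\zeta(w)=0$ for $|w|\le R+1$ and $\zeta(w)=1$ for $|w|\ge R+2$. By Lemma 3.3, the function
$$U(z)=(I+\mathcal K_L(z))^{-1}\big(W_j(z)\,\zeta(z-B)\big)$$
is defined and bounded for nonreal $z$. Near a point $z_0$, the inverse may be taken on the fixed columns $|\nu-z_0|\ge R+\frac12$.

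For each $x$, $U$ extends continuously to $\Lambda$. Indeed, let $z,z'\to z_0\in\Lambda$. Then $F=(I+\mathcal K_L(z))(U(z)-U(z'))$ tends to $0$ for each $x$ and stays bounded. By dominated convergence, $\mathcal K_L(z)F\to0$ uniformly. It remains to write $U(z)-U(z')=F-(I+\mathcal K_L(z))^{-1}\mathcal K_L(z)F$.

On the columns $\nu\ge\lambda$, both $U_\pm$ solve the same equation, so they coincide by (3.6). On the columns $\lambda-1<\nu<\lambda$, they vanish. Thus $[U]$ is supported on the columns $\eta_\nu\ge1$, and $U$ satisfies (3.5) with a constant depending on $j$.

Off the real axis,
$$\Xi:=\bar\partial_zU=(I+\mathcal K_L)^{-1}\big(W_j\,(\bar\partial\zeta)(z-B)\big),\qquad \|\Xi(x,w)h\|\le C\varepsilon\,\|E\{|\nu-w|\le R+2\}h\| .$$
As a function of $w$, the last norm is supported in the strip $|\operatorname{Im}w|\le R+2$. It is at most $C\|h\|$ both in $L^\infty(\mathbb C)$ and in $L^2(\mathbb C)$. On this strip, $(z-w)^{-1}$ is a bounded continuous function of $z$ with values in $L^1+L^2$. Therefore
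$$U_0(x,z)=\frac1\pi\int_{\mathbb C}\frac{\Xi(x,w)}{z-w}\,dA(w)$$
is norm continuous on $\mathbb C$, has no jump, and satisfies $\|U_0\|\le C\varepsilon$ and $\bar\partial U_0=\Xi$.

Thus $Y_1=U-U_0\in\mathcal Y$, and
$$W-(I+\mathcal K_L)Y_1-(I+\mathcal K_M)Y_2=W_j\big(I-\zeta(z-B)\big)+(I+\mathcal K_L)U_0 .$$
The left side belongs to $\mathcal Y$, and the right side shows that its norm is at most $C\varepsilon$. Fix $j$ with $C\varepsilon\le1/2$. The map $W\mapsto(Y_1,Y_2)$ is linear and bounded, so a Neumann series gives an exact solution for every right-hand side, in particular for $I$. ∎

Take $Y_1,Y_2$ from Lemma 3.4. Put $Y=Y_1+Y_2$ and $\Psi=Ye^{-x\kappa}$. Then
$$Y(x,z)=I-\int_0^\infty\Phi_y(x,z)\,dy,\qquad \Phi_y=g_L\circ\big(Q(y)Y_1(y)\big)+g_M\circ\big(Q(y)Y_2(y)\big).$$
By (3.2) and (3.4),
$$\|(1+|\kappa|^{1/2})\Phi_y\|\le C\ell r(y),\qquad \|(1+|\kappa|^{1/2})[\Phi_y]h\|\le C\ell(\ell+x)^{1/2}r(y)\|\eta^{1/2}h\| . \tag{3.8}$$
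By (G1),
$$\Psi(x)=e^{-x\kappa}Y(0)-\int_0^\infty G^D(x,y)Q(y)\Psi(y)\,dy . \tag{3.9}$$
Thus $-\Psi''+(B+Q)\Psi=z\Psi$ in the weak sense. All jumps vanish for $\lambda<0$, so $\Psi$ is holomorphic in $\mathbb C\setminus[0,\infty)$.

### 3.3. Boundedness and invertibility

We shall define $\mathbb T$ by $\mathbb Te_zh=\Psi(\cdot,z)h$. The functions $e_zh$ span a dense subspace of $\mathcal H$, by the spectral theorem and the uniqueness of the Laplace transform.

For compactly supported $h\in L^2(\mathbb R;X)$, put $f_h(x)=\frac1\pi\int\sin(x\eta)h(\lambda)\,d\lambda$. Let $\hat f(\xi)$ be the unitary sine transform of $f$. Diagonalizing $B$ and substituting $\lambda=\nu+\xi^2$, we see that the $f_h$ are dense in $\mathcal H$, that $H_Df_h=f_{\lambda h}$, and that
$$\pi\|\omega\hat f_h\|^2=\int\|\omega(\eta)\eta^{1/2}h\|^2d\lambda\qquad\text{for bounded }\omega . \tag{3.10}$$
Moreover, $e_zh_0$ is the limit of $f_h$ for $h=\mathbf 1_{|\lambda|<j}(\lambda-z)^{-1}h_0$ as $j\to\infty$. Write $|h|_*^2$ for the integral in (3.10) with $\omega(\xi)=(1+\xi)^{-1/2}$.

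We need two smoothness estimates:
$$\Big\|\int e^{-x\kappa_\pm}h\,d\lambda\Big\|_{\mathcal H}^2\le C\int\||\kappa|^{1/2}h\|^2d\lambda,\qquad \Big\|\int G^D_\pm(\cdot,y)h\,d\lambda\Big\|_{\mathcal H}^2\le Cy\int\|h\|^2d\lambda . \tag{3.11}$$
It suffices to check them for scalar $B=\mu$. The first follows from the $L^2$-boundedness of the Fourier and Laplace transforms. In the second, the sine transform of the integral is $\sin(\xi y)$ times a Cauchy transform of $h$ at $\xi^2+\mu$. The Cauchy transform is bounded in $L^2$, and $\sin^2(\xi y)/\xi\le y$.

**Lemma 3.5.** *Let $\Phi(x,z)$ be continuous in $z\in\Lambda$ and holomorphic inside, with $(1+|\kappa|^{1/2})\Phi$ bounded. Suppose that*
$$\Big\|\int[\Phi](\cdot,\lambda)h(\lambda)\,d\lambda\Big\|_{\mathcal H}\le C_\Phi|h|_* . \tag{3.12}$$
*Then there is a unique bounded operator $\operatorname{Op}\Phi$ in $\mathcal H$ taking $e_zh_0$ to $\Phi(\cdot,z)h_0$. It satisfies $\|(\operatorname{Op}\Phi)f\|\le C_\Phi\|(1+\xi)^{-1/2}\hat f\|$.*

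*Proof.* Put $(\operatorname{Op}\Phi)f_h=\frac1{2\pi i}\int[\Phi]h\,d\lambda$ and extend by (3.10). If $h_1$ has bounded spectral support, then $\langle\Phi(x,z)h_0,h_1\rangle=O(|z|^{-1/4})$. Cauchy's formula on large half-discs gives
$$\Phi(x,z)h_0=\lim_{j\to\infty}\frac1{2\pi i}\int_{-j}^j\frac{[\Phi](x,\lambda)h_0}{\lambda-z}\,d\lambda$$
when tested against such $h_1$. This is the required identity. ∎

**Lemma 3.6.** *For $y,b\ge0$, the function $\Phi_y(b+x,z)e^{-x\kappa}$ satisfies (3.12) with the constant $Cr(y)\sqrt{\ell(\ell+b)}$.*

*Proof.* The jump vanishes on the columns $\nu\ge\lambda$. On the columns $\nu<\lambda$, each of the two terms has the form $G(b+x,y)\circ F$, where $F=Q(y)Y_i(y)e^{(b-y)\kappa}$. The exponential is unitary there. Hence
$$\|F_\pm\|\le Cr(y),\qquad [F]=F'\eta^{1/2},\qquad\|F'\|\le Cr(y)\sqrt{\ell+b}.$$
Split $h=h_1+h_2$ according to $\eta_\nu\le1/\ell$ and $\eta_\nu>1/\ell$. By (G3),
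$$[G\circ F]h=(G_+\circ F')\eta^{1/2}h_1+(G_+\circ F_+)h_2-(G_-\circ F_-)h_2 .$$
For any bounded $F_0(\lambda)$ supported on these columns, (G1), (3.2) and (3.11) give
$$\Big\|\int\big(G_\pm(\cdot,y)\circ F_0\big)h\,d\lambda\Big\|_{\mathcal H}\le C\sqrt\ell\,\sup\|F_0\|\,\|h\|_{L^2}.$$
The shift by $b$ does not increase the norm. Finally, $\|\eta^{1/2}h_1\|_{L^2}\le C|h|_*$ and $\|h_2\|_{L^2}\le C\sqrt\ell\,|h|_*$. ∎

Integrating in $y$, we obtain bounded operators $\mathbb T_b$ with
$$\mathbb T_be_zh=Y(b+x,z)e^{-x\kappa}h .$$
Put $\mathbb T=\mathbb T_0$. Let $(S_bf)(x)=f(x+b)$. Then $S_b\mathbb T=\mathbb T_bS_b$, as one checks on the functions $e_zh$. Thus $\mathbb T$ has property (i) of Theorem 2.2, and $\mathbb T_b$ is its diagonal block on $(b,\infty)$.

**Lemma 3.7.** *The operator $\mathbb T$ is invertible, and $\mathbb T^{-1}$ also has property (i).*

*Proof.* Put $A(z)=I-\int_0^b\Phi_y(b,z)\,dy$. By (G2) and Lemma 3.6, there is a bounded operator $\mathbb M_b$ such that
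$$\mathbb M_be_zh=e_zA(z)h,\qquad\|\mathbb T_b-\mathbb M_b\|\le C\int_b^\infty\ell r\,dy=o(b^{-1/2}). \tag{3.13}$$

*Step 1: $A(z)^{-1}$ is bounded uniformly in $z$ and in large $b$.* Say that an operator *raises by $\delta$* if it maps $E[s,\infty)X$ into $E[s+\delta,\infty)X$ for every $s$. By (G2), $\Phi_y(b,z)$ raises by $\ell^{-2}$ when $y\le b$.

Using (3.8), fix $b_0$ so that the part of $I-A$ with $y>b_0$ has norm at most $1/4$. The part with $y\le b_0$ raises by $\delta_0=(1+b_0)^{-2}$. By (3.8), its norm on the rows $|\mu-\operatorname{Re}z|\ge R_0$ is at most $1/4$ for some fixed $R_0$.

Partition $\mathbb R$ into two half-lines in this region and a fixed number of half-open intervals of length at most $\delta_0$. Then $A$ is block triangular, and its diagonal blocks differ from the identity by at most $1/2$. This proves the uniform bound.

Any point can be added to the partition, so $A^{-1}$ preserves each $E[s,\infty)X$. Hence $A'=A^{-1}-I=(I-A)A^{-1}$ raises by $\delta=(1+b)^{-2}$, and $\|(1+|\kappa|^{1/2})A'\|\le C$.

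*Step 2: $e^{-x\kappa}A'$ satisfies (3.12) with the constant $C\sqrt{1+b}$.* On the columns $\eta_\nu^2\ge\delta$, apply (3.11) to each boundary value separately.

Let $h$ be supported on the other columns. Then $A'_\pm h\in E[\lambda,\infty)X$. On this subspace, $\kappa_+=\kappa_-$ and $[A]=0$. Hence $[e^{-x\kappa}A']h=e^{-x\kappa_+}[A']h$, and
$$[A']h=-A_+^{-1}[A]A_-^{-1}h=-(I+A'_+)[A]h .$$
By (3.8) and (2.2), $\||\kappa|^{1/2}[A']h\|\le C\sqrt{1+b}\,\|\eta^{1/2}h\|$. Now (3.11) applies again.

*Step 3.* By Lemma 3.5, $\mathbb M_b$ has the inverse $I+\operatorname{Op}(e^{-x\kappa}A')$, of norm $O(\sqrt b)$. By (3.13), $\mathbb T_b$ is invertible for all large $b$.

If $f$ is supported in an interval of length $\varepsilon$, then $\|\hat f(\xi)\|\le\sqrt\varepsilon\|f\|$. Therefore
$$\|(\mathbb T-I)f\|\le C\|(1+\xi)^{-1/2}\hat f\|\le C\varepsilon^{1/4}\|f\| .$$
Divide $(0,b)$ into sufficiently short intervals. Then $\mathbb T$ is a finite triangular block matrix with invertible diagonal blocks. Any given point can be included among the division points, which proves both assertions. ∎

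### 3.4. Proof of Theorem 2.2

*The feedback operator.* Put $\Theta(z)=\Psi_x(0,z)+\kappa$. By (3.9), $\Theta$ is the sum of the two integrals
$$-\int_0^\infty\big(G_x(0,y)e^{-y\kappa_\nu}\big)\circ\big(Q(y)Y_i(y)\big)\,dy,\qquad G_x(0,y)e^{-y\kappa_\nu}=e^{-y(\kappa_\mu+\kappa_\nu)}-\kappa_\mu g(0,y).$$
We claim that
$$\|\Theta(z)(1+|\kappa|)^{-1/2}\|\le C,\qquad\|[\Theta]h\|\le C\|\eta^{1/2}h\| . \tag{3.14}$$
The first bound follows from the last estimate in (3.2). It implies the second on the columns $\eta_\nu\ge1$. On the columns $0<\eta_\nu<1$, the multiplier has norm $O(\sqrt\ell)$. By (G3), as in (3.4), its jump is $\eta_\nu^{1/2}$ times a multiplier of norm $O(\ell)$. Together with (3.5), this gives the second bound there. On the columns $\nu\ge\lambda$ there is no jump.

By (3.10) and (3.14), the formula $Jf_h=[\Theta]h/(2\pi i)$ defines a bounded operator $J:\mathcal H\to L^2(\mathbb R_+;X)$. It turns $H_D$ into multiplication by $\lambda$. Using (2.1), put
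$$Kf=\int_0^\infty J\big(f-e_{-1}f(0)\big)\,d\lambda+\Theta(-1)f(0).$$
This operator is bounded on $\mathcal H^{5/4}$, because $(1+\lambda)^{-5/8}\in L^2(\mathbb R_+)$. For $h\in D(B)$, Cauchy's formula gives
$$Ke_zh=\frac1{2\pi i}\int_0^\infty\Big(\frac1{\lambda-z}-\frac1{\lambda+1}\Big)[\Theta]h\,d\lambda+\Theta(-1)h=\Theta(z)h . \tag{3.15}$$

*The stationary identity.* Let $\operatorname{Re}s>1+\|r\|_\infty$. Denote by $\mathcal S_s^Q(f,v)\in\mathcal H^1$ the variational solution of $-w''+(B+Q+s)w=f$, $w'(0)=v$. With $\kappa=\kappa(-s)$,
$$\mathcal S_s^0(f,u)=(H_D+s)^{-1}f+e_{-s}\kappa^{-1}\big(u_f(s)-u\big),\qquad u_f(s)=\int_0^\infty e^{-y\kappa}f(y)\,dy .$$
Thus $\mathcal S_s^0$ is bounded from $\mathcal H\times X$ to $\mathcal H^{5/4}$. We claim that
$$\mathbb T\mathcal S_s^0(f,u)=\mathcal S_s^Q\big(\mathbb Tf,\ u+K\mathcal S_s^0(f,u)\big). \tag{3.16}$$
Take $(f,u)=((z+s)e_zh,-\kappa(z)h)$ with $h\in D(B)$. Then $\mathcal S_s^0(f,u)=e_zh$, and (3.16) follows from (3.9) and (3.15). These pairs span a dense subspace of $\mathcal H\times X$: the choice $z=-s$ gives a dense subset of $\{0\}\times X$, and the first components span a dense subspace of $\mathcal H$. Both sides of (3.16) are continuous, so it holds for all $(f,u)$.

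*The control systems.* Consider (2.4) for all $t>0$, with $u\in e^{\sigma t}L^2(\mathbb R_+;X)$ and $\sigma$ large. The norm of $e^{-tH_N}:\mathcal H\to\mathcal H^{5/4}$ is $O(1+t^{-5/8})$. The boundary kernel $(\pi t)^{-1/2}e^{-x^2/4t}e^{-tB}$ has norm $O(1+t^{-7/8})$ from $X$ to $\mathcal H^{5/4}$. Hence $Z$ is locally integrable in $\mathcal H^{5/4}$, and $K$ commutes with its Laplace transform. Denote this transform by a check. For $v=u+KZ$, we get
$$\check v(s)=\big(I-\Theta(-s)\kappa^{-1}\big)\check u(s)+\int_0^\infty\frac{(JZ^0)(\lambda)}{\lambda+s}\,d\lambda+\Theta(-s)\kappa^{-1}u_{Z^0}(s). \tag{3.17}$$

The last two terms belong to the Hardy space $H^2(\operatorname{Re}s>\sigma;X)$. The first of them is the transform of $\int e^{-\lambda t}JZ^0\,d\lambda\in L^2(\mathbb R_+;X)$. By (3.14), the second is bounded by $C\||\kappa|^{-1/2}u_{Z^0}\|$. To integrate its square, take scalar $B=\mu$ and use $|ds|=2|\kappa||d\kappa|$. This gives the integral of the squared Laplace transform of $Z^0$ along a hyperbola $\operatorname{Re}\kappa^2=\text{const}>0$. Arc length on these curves is uniformly a Carleson measure, so the integral is at most $C\|Z^0\|^2$.

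Also by (3.14), $\|\Theta(-s)\kappa^{-1}\|\le C|s|^{-1/4}$ for $|s|\ge1$ and $|\arg s|\le3\pi/4$. Thus, for large $\sigma$ and each $Z^0$, formula (3.17) defines a bijection $u\mapsto v$ of $e^{\sigma t}L^2(\mathbb R_+;X)$. By (3.16), $\mathbb TZ$ is the solution of (2.3) with the data $\mathbb TZ^0$ and $v$. Controls on $(0,T)$ can be extended by zero, so $\mathbb T$ is a transformation operator and (ii) holds.

The sectorial bound shows that $-\Theta(-s)\kappa^{-1}$ is the Laplace transform of a kernel $P(t)$ which is $O(t^{-3/4})$ on $(0,T]$. A Volterra equation with such a kernel is uniquely solvable in both $L^2$ and $L^\infty$. This gives (iii).

Finally, let a conjugation $\mathcal C$ commute with $B$ and $Q$. Averaging $Y_i(x,z)$ with $\mathcal CY_i(x,\bar z)\mathcal C$ gives another solution in Lemma 3.4. The resulting $\mathbb T$ and $K$ commute with $\mathcal C$. ∎

## 4. Necessity of the condition $k=\rho$

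Extend $c$ by $1$ to $\mathbb R^n$, and write $\mathbf x=(x,x')$. A *ray* is a trajectory of the Hamiltonian $c^2|\xi|^2$ at the level $1$. We call it *turning* if $x(s)\to+\infty$ both as $s\to+\infty$ and as $s\to-\infty$. Rays are straight outside $\operatorname{supp}(c-1)$, so a turning ray stays at a positive distance from $\partial\Omega$. Let $x_0$ be the maximum of $x$ on $\operatorname{supp}(c-1)$.

**Lemma 4.1.** *If $n\ge3$, (1.2) holds, and $c\not\equiv1$, then a turning ray exists.*

*Proof.* Up to parametrization, rays are the solutions of $\ddot{\mathbf x}=-\nabla V$ with energy $1/2$, where $V=(1-c^{-2})/2$. We first show that some ray arrives parallel to $\partial\Omega$ and escapes with nonzero normal velocity. Suppose there is none.

For $d<x_0$, put $m=\sup_{x\ge d}|V|$. Then $m>0$, and $m\to0$ as $d\to x_0$. By the Landau–Kolmogorov inequalities, $|\nabla^jV|\le Cm^{7/8}$ for $x\ge d$ and $j\le3$. By Taylor's formula, the same holds for $x\ge d-\sqrt m$ and $j\le2$.

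Consider a ray arriving along a line in a hyperplane $x=\text{const}\ge d$. For small $m$, it stays within $O(m^{7/8})$ of that line while crossing a fixed ball containing $\operatorname{supp}V$, and then it escapes. Its final normal velocity is
$$-\int_{\text{line}}V_x+O(m^{7/4}).$$
Thus all line integrals of $V_x(x,\cdot)$ are $O(m^{7/4})$. Since $n-1\ge2$, the Fourier slice theorem shows that the Fourier transform of $V_x(x,\cdot)$ is $O(m^{7/4})$. It also decays faster than any power, uniformly in $x$. Hence $|V_x|\le Cm^{3/2}$ for $x\ge d$. Integration from $x_0$ gives $m\le Cm^{3/2}$, a contradiction.

Take a ray of the kind just found. If its final normal velocity is positive, a small tilt of the incoming direction gives a turning ray.

If it is negative, the opposite tilt gives an open set of rays that enter the ball with positive normal velocity and leave it with negative normal velocity. By Liouville's theorem, the entry–exit map is, up to null sets, a bijection between the inward and outward unit vectors on the sphere which preserves the flux measure. In each of these two sets, the vectors with positive normal component carry half of the measure. So some rays enter with negative normal velocity and leave with positive normal velocity. They are turning. ∎

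**Lemma 4.2.** *Let $n\ge2$ and let (1.2), (1.3) hold. If a turning ray exists, then no bounded surjective operator $\mathbb T$ in $L^2(\Omega)$ takes all solutions of (2.4) to solutions of $W_t=\mathcal LW$, where $\mathcal L=c^2\Delta-q$.*

*Proof.* Suppose $\mathbb T$ is such an operator. We apply it to functions on $\mathbb R^n$ after restricting them to $\Omega$. Taking $Z=e^{t\Delta}f$ and $t=0$, we get $\mathcal L\mathbb Tf=\mathbb T\Delta f$ in distributions for $f\in H^2(\mathbb R^n)$. Let $(\cdot,\cdot)$ be the inner product with the weight $c^{-2}$, for which $\mathcal L$ is symmetric.

For each $\varepsilon>0$, we construct below a piecewise smooth function $\phi:\mathbb R\to H^2(\Omega)$ with these properties. It vanishes near $\partial\Omega$ and is bounded in $L^2$. The norm $\|\phi(0)\|$ lies between two positive constants independent of $\varepsilon$. Finally,
$$\int_{\mathbb R}\|\phi_t-i\mathcal L\phi\|\,dt+\sum\|\text{jumps of }\phi\|\le C\varepsilon . \tag{4.1}$$

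Between the jumps,
$$\frac d{dt}\big(\mathbb Te^{it\Delta}f,\phi\big)=\big(\mathbb Te^{it\Delta}f,\ \phi_t-i\mathcal L\phi\big).$$
Split $f$ according to the sign of the frequency dual to $x$. Under $e^{it\Delta}$, one part tends to zero in $L^2(\Omega)$ as $t\to+\infty$, and the other as $t\to-\infty$. Hence $|(\mathbb Tf,\phi(0))|\le C\varepsilon\|f\|$ for all $f\in L^2$. By the open mapping theorem, we can take $\mathbb Tf=\phi(0)$ with $\|f\|\le C$. This is a contradiction for small $\varepsilon$.

To construct $\phi$, let $(\mathbf x(s),\xi(s))$ be a turning ray. Choose $s_0$ so that $x(s)\ge x_0+3$ for $|s|\ge s_0$. Put $t=\hbar s$ with small $\hbar>0$. For $|s|\le s_0$, the Gaussian beam construction [19] gives
$$\phi=\hbar^{-n/4}A\Big(s,\frac{\mathbf x-\mathbf x(s)}{\sqrt\hbar}\Big)e^{i(\xi(s)\cdot(\mathbf x-\mathbf x(s))+\vartheta(s))/\hbar},\qquad\|\phi_s-i\hbar c^2\Delta\phi\|=O(\sqrt\hbar).$$
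Here $\vartheta$ is real, and $A(s,\cdot)$ is a nonzero Gaussian independent of $\hbar$. Cut $\phi$ off near $\partial\Omega$. This time interval contributes $O(\sqrt\hbar)$ to (4.1).

At $s=\pm s_0$, replace $A$ by a function whose Fourier transform lies in $C_0^\infty$ and which differs from $A$ by at most $\varepsilon$ in $L^2$. Continue by the free group $e^{it\Delta}$. Multiply by a smooth cut-off equal to $0$ for $x\le x_0$ and to $1$ for $x\ge x_0+1$.

Put $\tau=1+|s|-s_0$, and fix a small $\delta>0$. By nonstationary phase, outside the ball $|\mathbf x-\mathbf x(s)|\le\delta\tau$ the free solution and its gradient are $O(\hbar^j\tau^{-j})$ in $L^2$ for every $j$. Inside this ball, the cut-off equals $1$, $c=1$, and $|q|\le C\tau^{-\alpha}$. Thus $|s|>s_0$ contributes $O(\hbar)$ to (4.1), and the two jumps contribute at most $2\varepsilon+o(1)$. Taking $\hbar$ small proves (4.1). ∎

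## 5. Examples

**Example 5.1.** Let $n\ge2$, let $x_1'$ be the first tangential coordinate, and let
$$\rho=k=\big(2+e^{-x^2}\cos x_1'\big)^2,\qquad\gamma=\frac{A(2+\sin x_1')}{(1+x)^3},\qquad A>0 .$$
Conditions (1.2) and (1.3) hold. For large $A$, the quadratic form of $-\Delta+q$ is negative at some test function, and hence at all its translates by periods. The uncontrolled system then has an infinite-dimensional unstable spectral subspace. Nevertheless, for every $A$, Corollary 2.4 gives a boundary feedback whose closed-loop semigroup is similar to the free Neumann heat semigroup.

Theorem 2.2 also applies to $W_t=\Delta W-qW$ on $\mathbb R_+\times\omega$, for any open $\omega\subset\mathbb R^{n-1}$, with the Dirichlet condition on the lateral boundary. Here $B$ is the Dirichlet Laplacian of $\omega$, and the closed-loop solutions are $O(e^{-t\inf\sigma(B)})$.

**Example 5.2.** Let $n=2$, $k=1$, $\gamma=0$, and let $0\ne\rho-1\in C_0^\infty(\Omega)$ be radial about a point of $\Omega$. Apply Lemma 4.1 to the same radial profile in $\mathbb R^3$. Its rays lie in planes through the centre. Hence the planar medium has an escaping ray with different incoming and outgoing unit directions $\omega_-$ and $\omega_+$. Rotate this ray about the centre so that $\omega_+-\omega_-$ points along the positive $x$-axis. It becomes turning. By Lemma 4.2, there is no transformation operator, however small $\rho-1$ is.

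**Example 5.3.** Let $X=\mathbb C$, $B=0$, and $Q(x)=2(1+x)^{-2}$. Then $W=(1+x)^{-1}$ is a stationary solution of (2.3) with $v=-1$. System (2.4) has no nonzero stationary solution in $L^2$, so no transformation operator exists. Thus (2.2) cannot be replaced by $\|Q(x)\|=O(x^{-2})$. Decay exponents $2<\alpha\le5/2$ are not covered by Theorem 2.2.
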